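\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\hrho}{\hat{\varrho}}
\newcommand{\bq}{\bar{q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\aut}{\operatorname{aut}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}

\title{Loopy regular random graphs with smooth spectral constraints:\\ the leading correction to the Kesten--McKay law,\\ up to its breakdown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
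We study maximum entropy ensembles of $q$-regular graphs on $N$ nodes, with $q\geq3$ fixed, in which a graph with adjacency matrix $\bA$ has weight $\exp\Tr\hrho(\bA)$. We show that a centred linear eigenvalue statistic of a uniform regular graph, with a $C^4$ test function, has exponential tails that do not depend on $N$. This leads to a proof of the imaginary replica formula of Aguirre L\'opez and Coolen, suitably resummed, for every fixed $C^4$ function $\hrho$. We then let the constraint grow, taking $\hrho=\beta f$ with $f$ infinitely differentiable. The Kesten--McKay law breaks down at a threshold $\beta=b_c(f)\log N$. For every $b<b_c(f)$ we determine the leading correction to the generating function and to the spectrum, uniformly in $0\leq\beta\leq b\log N$. It is that of an ideal gas of single loops and of finitely many kinds of loop clusters. As applications we prove the predicted two-term formula for the triangle density below the shattering transition, exhibit a transition that no finite cluster detects, and compute the probability of sub-extensive deviations of smooth eigenvalue statistics in the range that corresponds to $b<b_c(f)$.
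\end{abstract}

\section{Introduction}

Most observed networks contain many short loops, and most solvable random graph ensembles contain almost none. One systematic way to narrow this gap is to maximise the entropy while fixing the degrees and the average spectrum of the adjacency matrix \cite{Roberts,Coolen}. The moments of the spectrum count closed paths, so a single functional Lagrange parameter $\hrho(\mu)$ then acts on loops of all lengths. The choice $\hrho(\mu)=\alpha\mu^3$ gives a fixed degree version of the triangle model of Strauss \cite{Strauss}. The basic problem for these ensembles is to find the spectrum $\varrho$ that a given $\hrho$ produces.

For regular graphs, Aguirre L\'opez and Coolen \cite{AC} attacked this problem with replicas of imaginary dimension. They predicted that a fixed $\hrho$ changes the Kesten--McKay law \cite{McKay} only in order $1/N$, through a series with one term for each loop length. For $\hrho=0$ their series is that of Metz, Parisi and Leuzzi \cite{MPL}. The calculation is heuristic, and it describes loops that are rare and far apart. To obtain many loops one must let $\hrho$ grow like $\log N$. In that regime the authors studied the triangle model, using simulations and an assumed Poisson law for triangles and cliques. They found that the replica formula eventually fails, and that the graph later shatters into cliques; see also \cite{AC2}. Three questions remain. Is the replica formula true? For how strong a constraint does it stay true? And what replaces it, for a general $\hrho$, once loops interact?

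Exact results are known for degree two \cite{ABFC}. For $q\geq3$ the numbers of short loops in the uniform ensemble are asymptotically Poissonian \cite{Bollobas,Wormald,MWW}. This gives the limit law of $\Tr f(\bA)$ when $f$ is analytic in a sufficiently large domain \cite{DJPP,Johnson}. Mesoscopic and local eigenvalue statistics were treated more recently \cite{Lee,HHW}. Such results concern typical graphs and do not determine a partition function. The centred trace can be of order $N$, so events of exponentially small probability could dominate the average of its exponential. For classical random matrices the corresponding statements are the strong Szeg\H{o} theorem and its relatives, see e.g.\ \cite{Johansson,Jury}, and there one has concentration inequalities that do not depend on the dimension. For sparse graphs the usual martingale inequality only controls deviations of order $\sqrt N$. At the opposite extreme, van der Hoorn, Lippner and Mossel \cite{HLM} counted, to leading exponential order, the regular graphs with extensively many triangles.

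Here we answer the three questions for fixed $q\geq3$ and smooth Lagrange parameters, up to the point where the Kesten--McKay law fails. Theorem \ref{th:tails} is a concentration inequality for $C^4$ test functions that does not depend on $N$. Theorem \ref{th:fixed} proves the resummed replica formula for every fixed $\hrho\in C^4$. The main result is Theorem \ref{th:main}, which deals with $\hrho=\beta f$ for $f\in C^\infty$. It gives the leading correction for all $\beta\leq b\log N$, where $b$ is any number below the actual threshold $b_c(f)$ of the Kesten--McKay law. Each finite cluster of loops carries an exponent that is an affine function of $\beta/\log N$, and the clusters with the largest exponent determine the correction. The replica formula holds as long as these are single loops. We bound $b_c(f)$ from both sides and evaluate it for triangles, but we do not have a general formula for it.

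Two arguments carry the proof. The first builds on the polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV,CGV}, which was developed to bound operator norms. We apply it to all moments of a centred trace, and find that the $k$-th moment grows no faster than $(Ck)^k$. The second argument bounds the total weight of all loop clusters with $m$ edges by the partition function of the same ensemble on $O(m)$ nodes. It turns the qualitative information that the transition has not yet happened into a quantitative bound on large clusters.

Section 2 introduces the ensemble and the clusters. The three theorems are stated and proved in section 3, and section 4 contains the applications. Section 5 lists what remains open. Two combinatorial lemmas are proved in the appendices.

\section{Definitions}

\subsection{The ensemble}

Throughout, $q\geq3$ is fixed, $\bq=q-1$, and $N>q$ is such that $qN$ is even. Functions are defined on $[-q,q]$, and are real unless we say otherwise. We put
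\[
\|f\|_s=\max_{0\leq j\leq s}\,\sup_{|\mu|\leq q}|f^{(j)}(\mu)|,\qquad V(f)=\int_{-q}^q\rmd\mu\,|f'(\mu)|.
\]
The letter $C$ denotes constants that do not depend on $N$ and may change from line to line. The symbols $\Prob$ and $\E$ refer to the uniform measure on simple $q$-regular graphs with $N$ labelled nodes. The Kesten--McKay density is $\varrho_0(\mu)=q\sqrt{4\bq-\mu^2}/[2\pi(q^2-\mu^2)]$ for $|\mu|\leq2\sqrt{\bq}$, and zero elsewhere. We define
\begin{equation}
X_f=\Tr f(\bA)-N\int f\varrho_0,\qquad \Phi_N[\hrho]=\log\E\,\rme^{X_{\hrho}}.
\end{equation}
The spectrally constrained ensemble has probabilities $p(\bA)\propto\exp X_{\hrho}(\bA)$. We write $\bra\cdots\ket$ for its averages and $\varrho$ for its expected eigenvalue distribution. The functional $\Phi_N$ is convex, $\Phi_N[0]=0$, and
\begin{equation}
N\int g\,(\varrho-\varrho_0)=\bra X_g\ket=\frac{\rmd}{\rmd t}\Phi_N[\hrho+tg]\Big|_{t=0}.
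\label{eq:derivative}
\end{equation}
Up to a constant, the generating function of \cite{AC} is $\int\hrho\varrho_0+\Phi_N[\hrho]/N$.

\subsection{Loops, tours and clusters}

Unless stated otherwise, graphs are finite and simple, with degrees at most $q$. A graph $H$ has $v(H)$ nodes, $|H|$ edges and $\aut(H)$ automorphisms. Its cyclomatic number $c(H)$ is $|H|-v(H)$ plus the number of components. A \emph{loop} is a cycle, and $C_\ell$ is the loop of length $\ell$. A \emph{cluster} is a connected graph with all degrees at least two, taken up to isomorphism. The clusters with $c(H)=1$ are the loops.

A \emph{tour} of length $\ell$ is a closed walk $(e_1,\ldots,e_\ell)$ of directed edges in which $e_{i+1}$ is never the reverse of $e_i$, with indices modulo $\ell$. Let $n_\ell(H)$ be the number of these tours. With the Chebyshev polynomials $T_\ell$, put $\tau_\ell(\mu)=2\bq^{\ell/2}T_\ell(\mu/2\sqrt{\bq})$. The Ihara--Bass formula \cite{Bass} gives
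\begin{equation}
X_{\tau_\ell}=n_\ell\qquad(\ell\geq1)
\label{eq:Ihara}
\end{equation}
for every $q$-regular multigraph, where a self-edge adds $2$ to the diagonal of $\bA$. For a polynomial $f=a_0+\sum_{\ell\geq1}a_\ell\tau_\ell$ and any graph $H$ we define the \emph{weight}
\begin{equation}
w_f(H)=\sum_{\ell\geq1}a_\ell\,n_\ell(H).
\end{equation}
It is additive over components, and it equals $X_f$ if $H$ is $q$-regular.

The \emph{loopy part} $\Lambda_L(H)$ is the union of all tours in $H$ of length at most $L$. We call $H$ \emph{$L$-loopy} if $\Lambda_L(H)=H$. The components of $\Lambda_L(H)$ are $L$-loopy clusters, and $w_f(H)=w_f(\Lambda_L(H))$ whenever $\deg f\leq L$. The following facts are proved in Appendix A.

\begin{lemma}\label{lem:weights}
(a) For a polynomial $f$, deleting one edge changes $w_f$ by at most $V(f)$. In particular $|w_f(H)|\leq V(f)\,c(H)$.

(b) If a cluster $H'$ is a proper subgraph of a cluster $H$, then $c(H')<c(H)$. An $L$-loopy cluster has $|H|\leq Lc(H)$. Every cluster is $L$-loopy for large $L$.
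\end{lemma}

By (a), $w_f(H)$ extends continuously to all $f\in C^1$, with the same bound. For a loop, $n_k(C_\ell)$ equals $2\ell$ if $\ell$ divides $k$, and is zero otherwise. Hence
\begin{equation}
w_f(C_\ell)=\ell\sum_{j\geq1}\bq^{-j\ell/2}\,\frac2\pi\int_{-1}^1\frac{\rmd t}{\sqrt{1-t^2}}\,f(2t\sqrt{\bq})\,T_{j\ell}(t),
\label{eq:loopweight}
\end{equation}
which is the quantity $\ell\mathcal{J}_\ell[f]$ of \cite{AC}. With $d_x$ the degree of node $x$, we define the \emph{activity} $z_H$ of a cluster by
\begin{equation}
\lambda_H=\frac{1}{q^{|H|}\aut(H)}\prod_{x\in H}\frac{q!}{(q-d_x)!},\qquad
z_H[\hrho]=\lambda_H\,N^{1-c(H)}\,\rme^{w_{\hrho}(H)}.
\label{eq:activity}
\end{equation}
We use the same formula for $\lambda_H$ when $H$ is disconnected. Note that $q^{-|H|}\leq\lambda_H\aut(H)\leq q^{|H|}$. For loops we write $\lambda_\ell=\lambda_{C_\ell}=\bq^\ell/2\ell$.

\subsection{The replica functional and the threshold}

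The prediction of \cite{AC} amounts to $\Phi_N[f]\to\sum_{\ell\geq3}\lambda_\ell(\rme^{w_f(C_\ell)}-1)$. The part of this series that is linear in $f$ may diverge, so we sum it separately, as was done in \cite{MPL}. Let $h(\mu)=1/(\pi\sqrt{4\bq-\mu^2})$ on $|\mu|<2\sqrt{\bq}$, and put
\begin{align}
\varrho_1&=\delta_q+\tfrac14\big(\delta_{2\sqrt{\bq}}+\delta_{-2\sqrt{\bq}}\big)+h(\mu)\Big[-\tfrac32+\sum_{k\geq1}r_k\,\bq^{-k/2}\,T_k(\mu/2\sqrt{\bq})\Big],\\
r_k&=\sum_{\ell\geq3,\ \ell|k}\bq^\ell-\bq^k-1-\tfrac12\big(1+(-1)^k\big)\bq^{k/2}.\nonumber
\end{align}
Since $r_k=O(\bq^{k/3})$, this is a finite signed measure. Testing on $1$ and on the $\tau_k$ shows that $\int f\varrho_1=\sum_{\ell\geq3}\lambda_\ell w_f(C_\ell)$ for all polynomials $f$. For polynomials the predicted limit therefore equals
\begin{equation}
\Psi[f]=\int f\varrho_1+\sum_{\ell\geq3}\lambda_\ell\Big(\rme^{w_f(C_\ell)}-1-w_f(C_\ell)\Big).
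\label{eq:Psi}
\end{equation}
This form converges for all real or complex $f\in C^2$. Indeed, substituting $t=\cos\phi$ in \eqref{eq:loopweight} and integrating by parts twice gives
\begin{equation}
\lambda_\ell\,|w_f(C_\ell)|^2\leq C\|f\|_2^2\,\ell^{-3}.
\label{eq:decay}
\end{equation}

We call a continuous function $f$ \emph{tame} if $\limsup_N\Phi_N[f\log N]/(N\log N)\leq0$. The set $\calT$ of tame functions is convex and contains $0$. It is closed under uniform limits, because $|X_f|\leq2N\|f\|_0$. The threshold of $f$ is
\begin{equation}
b_c(f)=\sup\{b\geq0:\ bf\in\calT\},
\end{equation}
which may be infinite. Finally, for a given $f\in C^1$ and $a\geq0$ we introduce the exponents
\begin{equation}
\gamma_H(a)=1-c(H)+a\,w_f(H),\qquad\gamma(a)=\sup_H\gamma_H(a),
\end{equation}
with the supremum over all clusters. Thus $z_H[af\log N]=\lambda_HN^{\gamma_H(a)}$. We have $\gamma\geq0$, since $w_f(C_\ell)\to0$. Let $\calF_b$ be the set of clusters with $c(H)\geq2$ for which $\gamma_H(a)=\gamma(a)$ at some $a\in[0,b]$.

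\section{Evaluation of the generating function}

\subsection{Statement of the results}

\begin{theorem}\label{th:tails}
There is a constant $C_q$, depending only on $q$, such that for all $N$ and all nonzero $f\in C^4$
\[
\E\exp\big(|X_f|/(C_q\|f\|_4)\big)\leq2.
\]
\end{theorem}

\begin{theorem}\label{th:fixed}
For every real or complex $f\in C^4$ one has $\E\,\rme^{X_f}\to\rme^{\Psi[f]}$ as $N\to\infty$. For fixed real $\hrho,g\in C^4$,
\[
\lim_{N\to\infty}N\int g\,(\varrho-\varrho_0)=\int g\varrho_1+\sum_{\ell\geq3}\lambda_\ell\big(\rme^{w_{\hrho}(C_\ell)}-1\big)w_g(C_\ell).
\]
\end{theorem}

\begin{theorem}\label{th:main}
Let $f\in C^\infty$.

(a) The threshold obeys
\begin{equation}
\frac1{V(f)}\leq b_c(f)\leq\inf_{H:\,w_f(H)>0}\frac{c(H)}{w_f(H)}.
\label{eq:bc}
\end{equation}
If $b>b_c(f)$ and $\hrho=bf\log N$, then $\varrho$ does not converge weakly to $\varrho_0$.

(b) Let $0<b<b_c(f)$. Then $\calF_b$ is finite, and $\gamma\leq b/b_c(f)<1$ on $[0,b]$. Put $\hrho=\beta f$ and $\Theta=N^{\gamma(\beta/\log N)}$. For all $g\in C^\infty$ and $J>0$, uniformly in $0\leq\beta\leq b\log N$,
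\begin{align}
\Phi_N[\hrho]&=\Psi[\hrho]+\sum_{H\in\calF_b}z_H[\hrho]+O\Big(\frac{\Theta}{(\log N)^J}\Big),\label{eq:mainPhi}\\
N\int g\,(\varrho-\varrho_0)&=\int g\varrho_1+\sum_{\ell\geq3}\lambda_\ell\big(\rme^{w_{\hrho}(C_\ell)}-1\big)w_g(C_\ell)\nonumber\\
&\qquad+\sum_{H\in\calF_b}z_H[\hrho]\,w_g(H)+O\Big(\frac{\Theta}{(\log N)^J}\Big).\label{eq:mainrho}
\end{align}
In particular $\varrho$ converges weakly to $\varrho_0$.
\end{theorem}

As long as $\calF_b$ is empty, \eqref{eq:mainPhi} and \eqref{eq:mainrho} are the replica formulae, now for a Lagrange parameter of size $\log N$. When a cluster with $c(H)\geq2$ has an exponent above the supremum over all loops, its activity exceeds $|\Psi[\hrho]|$ by a power of $N$, and the replica formula fails.

We will work with the pairing model \cite{Bollobas}. Each node carries $q$ half-edges, and the $qN$ half-edges are paired uniformly at random. The resulting multigraph is simple with probability at least $1/C$, where $C$ depends only on $q$. Conditioned on being simple, it has law $\Prob$.

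\subsection{Exponential moments}

We use the following interpolation inequality of Chen, Garza-Vargas and van Handel \cite[section 3]{CGV}, which rests on a theorem of Rakhmanov \cite{Rakhmanov}. There is an absolute constant $C$ such that every real polynomial $R$ of degree at most $D$ satisfies
\begin{equation}
\sup_{0\leq y\leq1/(CD)}|R(y)|\leq C\sup_{m\in\mathbb{N},\ m\geq D}|R(1/m)|.
\label{eq:interpolation}
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:tails}]
Constants in this proof depend only on $q$. First let $f$ be a polynomial of degree at most $n$, with $n\geq1$ and $\|f\|_0\leq1$. Fix an even $k\geq2$, put $Q=kn$, and let $E_N$ be the average of $X_f^k$ in the pairing model. We claim that
\begin{equation}
E_N\leq(Ckn^3)^k\qquad\text{for all }N.
\label{eq:moments}
\end{equation}

By \eqref{eq:Ihara}, $E_N$ is a linear combination of expected numbers of $k$-tuples of tours, of total length at most $Q$. Describe each potential tuple by its half-edges, and group the tuples into orbits under permutations of the nodes. For $N\geq Q$ the list of orbits does not depend on $N$. An orbit that involves $v$ nodes and requires $m$ disjoint pairs contributes
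\[
\frac{N(N-1)\cdots(N-v+1)}{(qN-1)(qN-3)\cdots(qN-2m+1)}
=\frac{x^{m-v}}{q^m}\,\frac{\prod_{j=1}^{v-1}(1-jx)}{\prod_{j=1}^m\big(1-(2j-1)x/q\big)},\qquad x=\frac1N.
\]
A tour uses at least two half-edges at every node it visits, so $v\leq m\leq Q$. It follows that for $N\geq Q$
\[
E_N=\frac{P(1/N)}{G(1/N)},\qquad G(x)=\prod_{j=1}^Q\Big(1-\frac{(2j-1)x}{q}\Big),
\]
where $P$ is a polynomial of degree at most $Q$ that does not depend on $N$. Since $1-y\geq\rme^{-2y}$ on $[0,2/3]$, we have $\rme^{-Q^2/N}\leq G(1/N)\leq1$ for $N\geq Q$.

The only spectral input is the trivial bound $|X_f|\leq2N$. It shows that $R(x)=x^kP(x)$, a polynomial of degree at most $2Q$, satisfies $|R(1/N)|\leq2^k$ for all even $N\geq Q$. Applying \eqref{eq:interpolation} to $R(y/2)$ gives $|R|\leq C2^k$ on an interval $[0,x_0]$, where $x_0=1/(C_1Q)$ and $C_1\geq1$ is a constant.

Write a complex $x$ as $x=-x_0(\zeta-1)^2/4\zeta$ with $|\zeta|\geq1$. The circle $|\zeta|=1$ is mapped onto $[0,x_0]$. The maximum principle for $\zeta^{-2Q}R(x)$ therefore gives $|R(x)|\leq C2^k|\zeta|^{2Q}$. If $|x|\leq x_0/n^2$, then
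\[
\log|\zeta|\leq|\zeta|^{1/2}-|\zeta|^{-1/2}\leq2/n,
\]
and so $|R(x)|\leq C2^k\rme^{4k}$. The maximum principle for $P(x)=R(x)/x^k$ on this disc yields
\[
|P(x)|\leq C2^k\rme^{4k}(C_1kn^3)^k\qquad\text{for }|x|\leq1/(C_1kn^3).
\]
If $N\geq C_1kn^3$, then $Q^2/N\leq k$, and \eqref{eq:moments} follows. If $N<C_1kn^3$, it follows directly from $|X_f|\leq2N$.

We condition on simplicity, and use the monotonicity of $L^k$ norms to include odd $k$. This gives $(\E|X_f|^k)^{1/k}\leq Ckn^3\|f\|_0$ for all $k\geq1$ and all polynomials of degree at most $n$. Now let $f\in C^4$. Jackson's theorem \cite{Cheney} provides polynomials $p_n$ of degree at most $n$ with $\|f-p_n\|_0\leq Cn^{-4}\|f\|_4$. Minkowski's inequality, applied to $f=p_1+\sum_{j\geq0}(p_{2^{j+1}}-p_{2^j})$, gives
\[
(\E|X_f|^k)^{1/k}\leq Ck\|f\|_4\sum_{j\geq0}2^{3j-4j}\leq Ck\|f\|_4.
\]
The theorem follows by expanding the exponential and using $k!\geq(k/\rme)^k$.
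\end{proof}

We will use Theorem \ref{th:tails} in the following form. If $0<s\leq1/2$ and $\|r\|_4\leq s/C_q$, then for every $u$
\begin{equation}
\frac{\Phi_N[(1-s)u]-s}{1-s}\leq\Phi_N[u+r]\leq(1-s)\,\Phi_N\Big[\frac{u}{1-s}\Big]+s.
\label{eq:sandwich}
\end{equation}
Both inequalities follow from the convexity of $\Phi_N$, because $\Phi_N[r/s]$ and $\Phi_N[-(1-s)r/s]$ are at most $\log2$.

\subsection{Large clusters below the threshold}

Let $\Lambda_L$ be the loopy part of the random regular graph. Let $d_L$ be the least number of edges whose deletion destroys all its loops of length at most $L$. For a graph $\Lambda$ that consists of $k_H$ disjoint copies of each cluster $H$, put
\begin{equation}
W_N(\Lambda)=\lambda_\Lambda N^{v(\Lambda)-|\Lambda|}=\prod_H\frac{z_H[0]^{k_H}}{k_H!}.
\end{equation}
The next lemma is proved in Appendix B. Its last part uses edge switchings of the kind employed in \cite{MWW}.

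\begin{lemma}\label{lem:count}
Let $L\geq3$. The constants $C$ below depend only on $q$.

(a) For $y\geq1$ one has $\E\,y^{d_L}\leq\exp(Cyq^L\log N)$. Moreover $|\Lambda_L|\leq q^{L+2}d_L$, and $|X_f|\leq V(f)\,d_L$ for all polynomials $f$ of degree at most $L$.

(b) Let $\Lambda$ be $L$-loopy, with $m$ edges. Then $\Prob(\Lambda_L\cong\Lambda)\leq C^mW_N(\Lambda)$. If $2mq^{L+3}/N\leq\eta\leq1$, then
\begin{equation}
\rme^{-\eta m}\,W_N(\Lambda)\,\Prob(\Lambda_L=\emptyset)\leq\Prob(\Lambda_L\cong\Lambda)\leq\rme^{\eta m}\,W_N(\Lambda)\,\Prob(\Lambda_L=\emptyset).
\label{eq:count}
\end{equation}
\end{lemma}

The number of clusters with $m$ edges grows faster than exponentially. A bound on each separate activity therefore does not control their sum when $m$ is comparable to a power of $N$. The following lemma obtains the missing control from tameness alone.

\begin{lemma}\label{lem:tame}
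Let $p$ be a tame polynomial and let $0\leq\theta<1$. There are $\delta>0$ and $C$, depending on $q$, $p$ and $\theta$, such that:

(a) $w_p(H)\leq c(H)$ for every graph $H$;

(b) $\Phi_N[\theta p\log N]\leq N^{1-\delta}$ for large $N$;

(c) for every $m$, summing over all clusters with $m$ edges,
\[
\sum_{|H|=m}\frac{m^{\theta w_p(H)-c(H)}}{\aut(H)}\leq C^m.
\]
\end{lemma}

\begin{proof}
Fix $L\geq\max(3,\deg p)$. For $t\in[0,1]$ define
\[
U_m(t)=\sum_\Lambda\frac{m^{v(\Lambda)-m+tw_p(\Lambda)}}{\aut(\Lambda)},
\]
where the sum is over the isomorphism classes of $L$-loopy graphs with $m$ edges, connected or not. We compare this sum with the ensemble on $N_m=2q^{L+3}m$ nodes, where \eqref{eq:count} holds with $\eta=1$. For fixed $L$ the probability of $\Lambda_L=\emptyset$ has a positive limit \cite{Bollobas,Wormald}. The exponents in $U_m(t)$ are $O(m)$, so replacing the base $m$ by $N_m$ costs a factor $C^m$. Hence, for large $m$,
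\[
U_m(t)\leq C^m\,\E\big[N_m^{\,tX_p}\,;\ |\Lambda_L|=m\big],
\]
with the average taken over graphs on $N_m$ nodes. Since $p$ is tame, $U_m(1)\leq m^{o(m)}$. The event $|\Lambda_L|=m$ forces $d_L\geq mq^{-L-2}$. Lemma \ref{lem:count}(a) with $y=\sqrt{N_m}$ and Markov's inequality then give $U_m(0)\leq m^{-\delta_0m}$ for large $m$, with some $\delta_0>0$. By H\"older's inequality there is a $\delta>0$ with
\begin{equation}
U_m(\theta)\leq U_m(1)^\theta\,U_m(0)^{1-\theta}\leq Cm^{-\delta m}\qquad\text{for all }m\geq1.
\label{eq:U}
\end{equation}
We may assume that $\delta\leq(1-\theta)/L$.

(a) Let $H$ be an $L$-loopy cluster, and let $\Lambda$ consist of $k$ copies of $H$, so that $m=k|H|$. Its term in $U_m(1)$ is $m^{k(w_p(H)-c(H))+o(k)}$. Letting $k\to\infty$ shows that $w_p(H)\leq c(H)$. For a general $H$, add these inequalities over the components of $\Lambda_L(H)$.

(b) By the first bound in Lemma \ref{lem:count}(b),
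\[
\Phi_N[\theta p\log N]\leq\sum_HC^{|H|}\,\frac{N^{1-y(H)}}{\aut(H)},\qquad y(H)=c(H)-\theta w_p(H),
\]
where $H$ runs over the $L$-loopy clusters with at most $qN$ edges. If $|H|=m$, then part (a) and Lemma \ref{lem:weights} give $\delta m\leq(1-\theta)c(H)\leq y(H)\leq Cm$. Therefore
\[
N^{-y(H)}\leq C^m\Big(\frac m{qN}\Big)^{\delta m}m^{-y(H)}.
\]
The sum of $m^{-y(H)}/\aut(H)$ over these $H$ is at most $U_m(\theta)$. Using \eqref{eq:U} we obtain $\Phi_N[\theta p\log N]\leq N\sum_{m\geq3}C^mN^{-\delta m}$, which is at most $N^{1-\delta}$ for large $N$.

(c) A cluster with $m$ edges has $n\leq m$ nodes. The clusters with $n$ nodes contribute
\[
\frac{m^{n-1}}{n!}\sum_Hm^{\theta w_p(H)-|H|},
\]
where $H$ now runs over labelled clusters on $\{1,\ldots,n\}$ with $m$ edges. The prefactor is at most $\rme^m$. We choose first $\Lambda=\Lambda_L(H)$, which determines $w_p(H)$, and then the other edges. The sum over the other edges gives at most $(1+1/m)^{m^2}\leq\rme^m$. Each isomorphism class $\Lambda$ has at most $m^{v(\Lambda)}/\aut(\Lambda)$ labelled copies. The contribution is thus at most
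\[
\rme^{2m}\sum_{j=0}^m\ \sum_{|\Lambda|=j}\frac{m^{v(\Lambda)-j+\theta w_p(\Lambda)}}{\aut(\Lambda)},
\]
with $\Lambda$ ranging over $L$-loopy graphs. By (a) the exponent is at most $j$. For $j\geq1$, replacing the base $m$ by $j$ therefore costs at most $(m/j)^j\leq\rme^m$. This leaves $\rme^{3m}(1+\sum_{j\geq1}U_j(\theta))$, and the series converges by \eqref{eq:U}. Summing over $n\leq m$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
For a polynomial $p$, Lemma \ref{lem:count}(a) gives $\Phi_N[p\log N]\leq CN^{V(p)}\log N$. So $p$ is tame if $V(p)<1$. By approximation, every $C^1$ function with $V\leq1$ is tame. This is the lower bound in \eqref{eq:bc}. Together with the convexity of $\calT$, it shows that for $F\in C^1$, polynomials $p$ and $0<\theta<1$,
\begin{equation}
F\in\calT,\quad V(F-p)\leq1-\theta\quad\Longrightarrow\quad
\theta p=\theta F+(1-\theta)\,\frac{\theta(p-F)}{1-\theta}\in\calT.
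\label{eq:open}
\end{equation}
We apply Lemma \ref{lem:tame}(a) to $\theta p$, and let $p\to F$ and $\theta\to1$. This gives $w_F(H)\leq c(H)$ for all tame $F\in C^1$, which is the upper bound in \eqref{eq:bc}.

Finally let $\beta=b\log N$ with $b>b_c(f)$. Convexity gives $\bra X_f\ket\geq\Phi_N[\beta f]/\beta$. Since $bf$ is not tame, \eqref{eq:derivative} shows that $\limsup_N\int f(\varrho-\varrho_0)>0$.
\end{proof}

\subsection{The dominant clusters}

From now on $f\in C^\infty$ and $0<b<b_c(f)$ are fixed.

\begin{lemma}\label{lem:dominant}
On $[0,b]$ one has $\gamma\leq b/b_c(f)$. The set $\calF_b$ is finite. There is a $\delta_1>0$ such that $\gamma_H\leq\gamma-\delta_1$ on $[0,b]$ for every cluster $H\notin\calF_b$ with $c(H)\geq2$.
\end{lemma}

\begin{proof}
Put $\sigma=1-b/b_c(f)\in(0,1]$. By \eqref{eq:bc} we have $\gamma_H\leq1-\sigma c(H)$ on $[0,b]$. Hence $\gamma\leq1-\sigma$, and clusters with $c(H)>2/\sigma$ have $\gamma_H\leq-1$.

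Choose a polynomial $p$ with $bV(f-p)\leq\sigma^2/8$, and let $L\geq\deg p$. By Lemma \ref{lem:weights}(b), only finitely many $L$-loopy clusters have $c(H)\leq2/\sigma$. Let $H$ be a cluster with $2\leq c(H)\leq2/\sigma$ that is not $L$-loopy, and let $H_1,\ldots,H_k$ be the components of $\Lambda_L(H)$. Since $w_p(H)=\sum_iw_p(H_i)$, Lemma \ref{lem:weights}(a) gives
\[
\gamma_H\leq1-\Big[c(H)-\sum_{i=1}^kc(H_i)\Big]+\sum_{i=1}^k(\gamma_{H_i}-1)+\frac\sigma2\qquad\text{on }[0,b].
\]
The square bracket is at least $2$ if $k=0$, at least $1$ if $k=1$, and never negative. Each $\gamma_{H_i}$ is at most $\gamma\leq1-\sigma$. In all cases $\gamma_H\leq\gamma-\sigma/2$.

This leaves finitely many clusters with $c(H)\geq2$. For each of them $\gamma-\gamma_H$ is lower semicontinuous on $[0,b]$, so it either vanishes somewhere or has a positive minimum.
\end{proof}

\subsection{Summation over the loopy part}

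We abbreviate $M[u]=\Psi[u]+\sum_{H\in\calF_b}z_H[u]$, and keep the notation $\Theta=N^{\gamma(\beta/\log N)}$.

\begin{proposition}\label{prop:poly}
Let $L=\lfloor\sqrt{\log N}\rfloor$ and $C_0>0$. There is a $\delta_2>0$ such that
\[
\Phi_N[u]=M[u]+O(N^{-\delta_2}\Theta),
\]
uniformly over $0\leq\beta\leq b\log N$ and polynomials $u$ of degree at most $L$ with $V(u-\beta f)\leq C_0$.
\end{proposition}

\begin{proof}
After rescaling $f$ we may take $b=1$. Choose $\theta\in(0,1)$ with $\theta^{-3}f\in\calT$, and put $\varepsilon=\theta^3(1-\theta)/8$. Lemma \ref{lem:dominant} gives $1\leq\Theta\leq N^\theta$. By \eqref{eq:open}, $\theta^{-2}p$ is tame for every polynomial $p$ with $V(f-p)\leq\varepsilon$. Below $N$ is large, and we use repeatedly that $C^L=N^{o(1)}$.

\emph{Step 1: the loopy part is sub-extensive.} Fix a polynomial $p$ with $V(f-p)\leq\varepsilon$. By Lemma \ref{lem:tame}(b), applied to $\theta^{-2}p$, and by convexity in $\beta$,
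\[
\Phi_N[\beta p/\theta]\leq N^{1-\delta}\qquad(0\leq\beta\leq\log N).
\]
We may assume that $0<\delta\leq(1-\theta)/2$. Put $m_*=N^{1-\delta/2}$, and let $B$ be the event $|\Lambda_L|>m_*$. Lemma \ref{lem:count}(a) gives $X_u\leq\beta X_p+2\varepsilon d_L\log N$. Since $2\varepsilon/(1-\theta)\leq1/4$, H\"older's inequality yields
\[
\E[\rme^{X_u};B]\leq\exp(N^{1-\delta})\ \E[N^{d_L/4};B]^{1-\theta}.
\]
On $B$ we have $d_L\geq d_*$, where $d_*=m_*q^{-L-2}=N^{1-\delta/2-o(1)}$. Hence
\[
\E[N^{d_L/4};B]\leq N^{-d_*/4}\,\E\,N^{d_L/2}\leq N^{-d_*/4}\exp(N^{1/2+o(1)}),
\]
and so $\E[\rme^{X_u};B]\leq\exp(-N^{1/2})$. On the other hand, Jensen's inequality gives $\E\,\rme^{X_u}\geq\exp(-V(u)\,\E d_L)\geq\exp(-N^{o(1)})$. Discarding $B$ therefore changes $\Phi_N[u]$ by $O(1/N)$.

\emph{Step 2: clusters with large cyclomatic number are negligible.} Let $\calH$ be the set of $L$-loopy clusters with at most $m_*$ edges. Fix a second polynomial $\tilde p$ with $V(f-\tilde p)\leq\delta\varepsilon$. Consider $H\in\calH$ with $|H|=m$ and $c(H)=c$. Lemma \ref{lem:weights} gives $m\leq Lc$ and
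\[
\rme^{w_u(H)}\leq N^{2\delta\varepsilon c}\big(1+N^{w_{\tilde p}(H)}\big).
\]
Lemma \ref{lem:tame}(a) gives $w_{\tilde p}(H)\leq\theta c$. Since $m/N\leq N^{-\delta/2}$, we have for $t\in\{0,1\}$
\[
N^{tw_{\tilde p}(H)-c}=\Big(\frac mN\Big)^{c-tw_{\tilde p}(H)}m^{tw_{\tilde p}(H)-c}\leq N^{-\delta(1-\theta)c/2}\,m^{tw_{\tilde p}(H)-c}.
\]
We sum over $H$ using Lemma \ref{lem:tame}(c) for the polynomial $\theta^{-2}\tilde p$, with the parameters $0$ and $\theta^2$. For all $c\geq1$ this gives
\[
\sum_{H\in\calH,\ c(H)=c}\rme^{|H|}z_H[u]\leq C^{Lc}\,N^{1-\delta(1-\theta)c/4}\leq N^{1-\delta(1-\theta)c/5}.
\]
There is thus a constant $c_0$ such that the terms with $c(H)>c_0$ add up to at most $1/N$. The remaining clusters have at most $Lc_0$ edges. For them, Lemma \ref{lem:tame}(c) with parameter $0$ and Lemma \ref{lem:weights}(a) give
\begin{equation}
\sum_{H\in\calH,\ c(H)\leq c_0}\rme^{|H|}\lambda_H\leq N^{o(1)},\qquad z_H[u]\leq C\lambda_HN^{\gamma_H(\beta/\log N)}.
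\label{eq:small}
\end{equation}
Altogether, $S=\sum_{H\in\calH}\rme^{|H|}z_H[u]$ satisfies $S\leq N^{o(1)}\Theta$.

\emph{Step 3: the ideal gas.} Put $\eta=2m_*q^{L+3}/N=N^{-\delta/2+o(1)}$. We have $X_u=w_u(\Lambda_L)$. By \eqref{eq:count}, the quantity $\E[\rme^{X_u};B^c]$ lies between the two numbers
\[
\Prob(\Lambda_L=\emptyset)\sum_{(k_H)}\ \prod_{H\in\calH}\frac{\big(z_H[u]\,\rme^{\pm\eta|H|}\big)^{k_H}}{k_H!},
\]
where the sum is restricted by $\sum_Hk_H|H|\leq m_*$. Without this restriction the sum equals $\exp(\sum_{H\in\calH}z_H[u]+O(\eta S))$. The restriction multiplies it by the probability that independent Poisson variables $k_H$ satisfy it. By Markov's inequality this probability is at least $1-S/m_*$, and $S/m_*\leq N^{\theta-1+\delta/2+o(1)}\leq N^{-\delta}$. Hence
\[
\Phi_N[u]=\log\Prob(\Lambda_L=\emptyset)+\sum_{H\in\calH,\ c(H)\leq c_0}z_H[u]+O(N^{-\delta/3}\Theta).
\]
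This holds in particular for $u=0$ and $\beta=0$, where the left side vanishes. Subtracting the two identities gives
\[
\Phi_N[u]=\sum_{H\in\calH,\ c(H)\leq c_0}\big(z_H[u]-z_H[0]\big)+O(N^{-\delta/3}\Theta).
\]
The loops in this sum contribute exactly $\Psi[u]$, because $w_u(C_\ell)=0$ for $\ell>L$. Among the clusters with $c(H)\geq2$, the terms $z_H[0]$ add up to at most $N^{-1+o(1)}$. The terms $z_H[u]$ with $H\notin\calF_b$ add up to at most $N^{-\delta_1+o(1)}\Theta$, by \eqref{eq:small} and Lemma \ref{lem:dominant}. Finally, if $c_0$ was chosen large enough, every member of the finite set $\calF_b$ occurs in the sum.
\end{proof}

\subsection{From polynomials to smooth Lagrange parameters}

\begin{proof}[Proof of Theorem \ref{th:main}(b)]
The first assertions are contained in Lemma \ref{lem:dominant}. Consider functions $y,y'$ within a bounded $C^4$ distance of $\beta f$. They satisfy $\rme^{w_y(C_\ell)}\leq C\Theta$ for all $\ell$, and $z_H[y]\leq C\Theta$ for $H\in\calF_b$. We combine \eqref{eq:decay} with the bounds $|\rme^w-1|\leq|w|\max(1,\rme^w)$ and $|\rme^w-1-w|\leq w^2\max(1,\rme^w)$. This gives
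\begin{equation}
|M[y]|\leq C\Theta(\log N)^2,\qquad|M[y]-M[y']|\leq C\Theta\,\|y-y'\|_4\log N.
\label{eq:Lipschitz}
\end{equation}
In the same way, the second derivative of $t\mapsto M[\beta f+tg]$ is $O(\Theta)$ on $[-1,1]$.

Put $s=(\log N)^{-2J-2}$ and $L=\lfloor\sqrt{\log N}\rfloor$. Apply Jackson's theorem to $f^{(4)}$ and $g^{(4)}$, and integrate four times. This produces polynomials $f_L,g_L$ of degree at most $L$, whose $C^4$ distances from $f,g$ decay faster than any power of $L$. For $|t|\leq1$ let $u=\beta f_L+tg_L$ and $r=\beta f+tg-u$. Then $\|r\|_4\leq s^2$ for large $N$, so \eqref{eq:sandwich} applies. The polynomials $(1-s)^{\pm1}u$ lie within $C^4$ distance $O(s\log N)$ of $\beta f+tg$, and Proposition \ref{prop:poly} applies to both. With \eqref{eq:Lipschitz} we obtain
\begin{equation}
\Phi_N[\beta f+tg]=M[\beta f+tg]+O\big(\Theta(\log N)^{-2J}\big)\qquad(|t|\leq1).
\label{eq:shifted}
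\end{equation}
The case $t=0$ gives \eqref{eq:mainPhi}. The left side of \eqref{eq:shifted} is convex in $t$. Its derivative at $0$ therefore lies between its difference quotients for $t=\pm(\log N)^{-J}$. Both quotients equal the derivative of $M[\beta f+tg]$ at $0$, up to $O(\Theta(\log N)^{-J})$. By \eqref{eq:derivative} this is \eqref{eq:mainrho}. The right side of \eqref{eq:mainrho} is $O(\Theta\log N)=o(N)$, so $\varrho\to\varrho_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
Apply Proposition \ref{prop:poly} with the zero function in the role of $f$. Then $\Theta=1$ and $\calF_b$ is empty, so $\Phi_N[u]\to\Psi[u]$ for every fixed real polynomial $u$. For real $f\in C^4$ and small $s$, choose a polynomial $u$ with $\|f-u\|_4\leq s^2$. In \eqref{eq:sandwich} let first $N\to\infty$ and then $s\to0$. Since $\Psi$ is continuous on $C^4$ by \eqref{eq:decay}, we get $\Phi_N[f]\to\Psi[f]$.

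For real $f_1,f_2\in C^4$ consider the entire functions $F_N(\zeta_1,\zeta_2)=\E\exp(\zeta_1X_{f_1}+\zeta_2X_{f_2})$. On $\mathbb{R}^2$ they are convex and converge pointwise, so they are uniformly bounded on compact sets. The same holds on $\mathbb{C}^2$, because $|F_N(\zeta)|\leq F_N(\operatorname{Re}\zeta)$. By Vitali's theorem they converge on $\mathbb{C}^2$, together with their derivatives, to the entire function $\exp\Psi[\zeta_1f_1+\zeta_2f_2]$. This proves the claim for complex $f$ and, by \eqref{eq:derivative}, the formula for the spectrum.
\end{proof}

\section{Applications of the general theory}

\subsection{Complex replica dimensions}

The calculation in \cite{AC} averages products of powers of determinants, and continues the exponents from integer to imaginary values. Theorem \ref{th:fixed} evaluates finite products of this kind directly. Let $s_j\in\mathbb{C}$ and $\mu_j\in\mathbb{C}\setminus[-q,q]$. Take $f(\mu)=\sum_js_j\log(\mu_j-\mu)$, with branches that are continuous on $[-q,q]$, and use these branches to define the powers. Then
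\begin{equation}
\E\prod_j\det(\mu_j-\bA)^{s_j}=(1+o(1))\,\exp\Big(N\int f\varrho_0+\Psi[f]\Big).
\end{equation}
Write $\mu_j=u_j^{-1}+\bq u_j$ with $|u_j|<\bq^{-1/2}$. On the support of $\varrho_0$ one has $\log(1-u_j\mu+\bq u_j^2)=-\sum_{k\geq1}\tau_k(\mu)u_j^k/k$. The loop factors in \eqref{eq:Psi} are therefore $\rme^{w_f(C_\ell)}=\prod_j(1-u_j^\ell)^{2s_j}$.

\subsection{The triangle ensemble}

Take $f(\mu)=\mu^3$, so that $w_f(H)=6t(H)$, where $t(H)$ is the number of triangles. The following formula was proposed in \cite{AC}, on the assumption that only isolated triangles and cliques matter.

\begin{corollary}\label{cor:triangles}
For $f(\mu)=\mu^3$ the threshold is $b_c=1/(2(q+1))$. For every $b<b_c$ the ensemble with $\hrho(\mu)=\alpha\mu^3$ satisfies, uniformly in $0\leq\alpha\leq b\log N$,
\[
\frac{\bra\Tr\bA^3\ket}{N}=(1+o(1))\bigg[\frac{(q-1)^3\,\rme^{6\alpha}}{N}+\frac{(q!)^{q+1}}{q^{q(q+1)/2}(q-2)!}\,\frac{\rme^{\alpha q(q^2-1)}}{N^{q(q-1)/2}}\bigg].
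\]
\end{corollary}

\begin{proof}
The value of $b_c$ follows from \cite{HLM}. We recall the ordering argument behind it, since we need it again below. For a labelled graph $H$, let $D(H)$ count the edges whose two ends have a common neighbour with a smaller label than both. If edges are inserted in the order of their smaller ends, each of these edges closes a triangle. Hence $D(H)\leq c(H)$, and \eqref{eq:closing} in Appendix B gives $\E\,y^D\leq\exp(Cy\log N)$. An edge $e$ lies in $t_e\leq q-1$ triangles. The average of $D$ over all relabellings thus satisfies
\begin{equation}
c(H)\geq\overline D(H)=\sum_e\frac{t_e}{t_e+2}\geq\frac{3t(H)}{q+1}.
\label{eq:ordering}
\end{equation}
Jensen's inequality with $y=N^{2(q+1)b}$ shows that $bf$ is tame for $b<1/(2(q+1))$. The clique $K_{q+1}$ has $c=\binom q2$ and $w_f=q(q^2-1)$, so \eqref{eq:bc} gives the matching upper bound.

It remains to show that $\calF_b\subseteq\{K_{q+1}\}$. Let $0<a<b_c$. If $c(H)\geq\binom q2$, then \eqref{eq:ordering} gives
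\[
\gamma_H(a)\leq1-(1-a/b_c)\,c(H)\leq\gamma_{K_{q+1}}(a).
\]
Equality requires that $H$ contains a triangle and that every $t_e$ is $0$ or $q-1$. This forces $H=K_{q+1}$.

Now let $1<c<\binom q2$, where $c=c(H)$. We drop the bound on the degrees and use Kelmans' operation. Fix a node $x$, choose a neighbour $x'$, and replace every edge $x'y$ by $xy$ whenever $y$ is neither equal nor adjacent to $x$. This preserves connectivity and $c$, and does not decrease $t$. After finitely many such steps $x$ is adjacent to all other nodes, and exactly $c$ edges avoid $x$. Write $c=\binom\xi2$ with $\xi>2$ real. By Lov\'asz's form of the Kruskal--Katona theorem \cite{Lovasz}, these edges span at most $\binom\xi3$ triangles. Hence
\[
t(H)\leq c+\binom\xi3=\frac c6\big(3+\sqrt{1+8c}\big).
\]
The right side is strictly convex in $c$. It equals $t(C_3)$ at $c=1$ and $t(K_{q+1})$ at $c=\binom q2$. So $\gamma_H(a)<\max(\gamma_{C_3}(a),\gamma_{K_{q+1}}(a))$. The corollary now follows from \eqref{eq:mainrho} with $g=f$.
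\end{proof}

The exponents of the triangle and the clique cross at $a=\frac12(q-2)(q+1)/(q(q^2-1)-6)$. This number and $b_c$ are the coefficients of $\log N$ in the two transition points $\alpha_1(N)$ and $\alpha_2(N)$ of \cite{AC}.

\subsection{A transition that no finite cluster detects}

In the triangle ensemble the Kesten--McKay law ends when the activity of a finite cluster becomes extensive. The upper bound in \eqref{eq:bc} is then an equality. This need not be so in general.

\begin{proposition}
Let $q=3$ and $f=\frac16\tau_3-\tau_4+2^{-11}\tau_8$. Then
\[
b_c(f)\leq\frac{128}{131}<\frac{128}{130}\leq\inf_{H:\,w_f(H)>0}\frac{c(H)}{w_f(H)}.
\]
\end{proposition}

\begin{proof}
Here $w_f=t-n_4+2^{-11}n_8$. An edge lies in at most two triangles, and on at most $8\cdot2\cdot2^7=2^{11}$ tours of length $8$. We prove $w_f\leq\frac{65}{64}c$ for all graphs, by induction on the number of edges.

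Deleting an edge of a square lowers $c$ and raises $w_f$ by at least $8-2-1$. We may therefore assume that there are no squares, and then the triangles are disjoint. Any other loop contains an edge that lies in no triangle. Deleting that edge lowers $c$ by one and $w_f$ by at most one. Suppose finally that all loops are triangles, so that $c=t$. A tour of length $8$ must then pass around two triangles that are joined by an edge. Each such edge gives $32$ tours, and there are at most $t$ such edges. Hence $w_f\leq(1+32\cdot2^{-11})c=\frac{65}{64}c$.

Now let $N$ be a multiple of $6$. Consider the graphs obtained from simple cubic graphs on $N/3$ nodes by replacing each node with a triangle. There are $N^{2N/3+o(N)}$ ways to divide the nodes into triangles, and $N^{N/2+o(N)}$ ways to choose the other edges. The total number of cubic graphs is $N^{3N/2+o(N)}$, so these graphs have probability $N^{-N/3+o(N)}$. They contain no squares, and they have
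\[
X_f\geq\frac N3+2^{-11}\cdot32\cdot\frac N2=\frac{131}{128}\cdot\frac N3.
\]
So $bf$ is not tame for $b>128/131$.
\end{proof}

The mechanism is a boundary effect. Adjacent triangles attract each other. A finite tree of triangles has fewer than one link per triangle, whereas an extensive network has $3/2$. In this example $\gamma\leq130/131$ throughout $[0,b_c)$, so the exponent of the correction stays away from its extensive value $1$ all the way to the transition. Theorem \ref{th:main} nevertheless covers the whole of this range.

\subsection{Hard constraints}

Theorem \ref{th:main} also counts the regular graphs whose spectrum deviates from the Kesten--McKay law by a prescribed sub-extensive amount.

\begin{corollary}
Let $f\in C^\inf\!{}$ be replaced by any infinitely differentiable $f$, and let $\kappa>0$ be a value of $\gamma$ on $(0,b_c(f))$. Then
\[
\lim_{N\to\infty}\frac{-\log\Prob(X_f\geq N^\kappa)}{N^\kappa\log N}=\inf_{H:\,w_f(H)>0}\frac{\kappa+c(H)-1}{w_f(H)}.
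\]
\end{corollary}

\begin{proof}
Let $\kappa=\gamma(a)$ with $0<a<b<b_c(f)$. The function $\gamma$ is convex and $\gamma(0)=0$. It is therefore continuous and strictly increasing near $a$, and the infimum in the statement equals $a$. For small $\varepsilon>0$ and $\beta=(a-\varepsilon)\log N$, equations \eqref{eq:mainPhi} and \eqref{eq:Lipschitz} give $\Phi_N[\beta f]=o(N^\kappa)$. Chernoff's inequality then gives the upper bound on the probability.

For the lower bound use \eqref{eq:mainrho} with $g=f$. Every term in its two sums is nonnegative, since the members of $\calF_b$ have positive weight. Near $a$, the supremum that defines $\gamma$ is attained within a fixed finite set of clusters of positive weight. For $\beta/\log N$ near $a$ it follows that $\Theta/C\leq\bra X_f\ket\leq C\Theta\log N$. By continuity there is a $\beta=(a+o(1))\log N$ with $\bra X_f\ket=(1+\varepsilon)N^\kappa$, and then $\Theta=O(N^\kappa)$. From \eqref{eq:shifted} and \eqref{eq:mainrho} we get
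\[
\log\big\bra\rme^{t(X_f-\bra X_f\ket)}\big\ket\leq(Ct^2+o(1))N^\kappa\qquad(|t|\leq1).
\]
Taking small $t$ of either sign shows that $N^\kappa\leq X_f\leq(1+2\varepsilon)N^\kappa$ with probability at least $1/2$ in this ensemble. Hence
\[
\Prob(X_f\geq N^\kappa)\geq\tfrac12\exp\big(\Phi_N[\beta f]-\beta(1+2\varepsilon)N^\kappa\big).
\]
By Jensen's inequality and Theorem \ref{th:tails}, $\Phi_N[\beta f]\geq-C\log N$. It remains to let $\varepsilon\to0$.
\end{proof}

\section{Discussion}

For smooth Lagrange parameters and fixed degree $q\geq3$, we have determined the leading correction to the Kesten--McKay law from constraints of order one up to any fixed fraction of the critical strength. The resummed replica formula of \cite{AC} is correct for every fixed $C^4$ parameter. For $\hrho=\beta f$ with $f\in C^\infty$ it remains correct below $b_c(f)$ as long as single loops have the largest exponent. After that it has to be supplemented by the activities of finitely many clusters. Larger structures do not affect the leading correction before the Kesten--McKay law itself fails.

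Several questions are not settled here. We have not treated the critical window or the phase beyond $b_c(f)$, where loops have a positive density. Section 4.3 shows that a general formula for $b_c(f)$ must account for the entropy of extensive loopy structures. The regularity $C^4$ is what the proof of Theorem \ref{th:tails} delivers, and we do not expect it to be optimal. Some regularity is needed for \eqref{eq:Psi} to converge. For the indicator function of $[-1,1]$, which is also studied in \cite{AC}, the series $\sum_\ell\lambda_\ell w_f(C_\ell)^2$ diverges logarithmically, and our theorems do not cover that ensemble. Finally, the identity \eqref{eq:Ihara} is special to regular graphs. With unequal degrees a spectral constraint also acts on tree-like neighbourhoods, so the clusters would move in a background that itself depends on $\hrho$.

\appendix

\section{Weights and sizes of clusters}

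Here we prove Lemma \ref{lem:weights}.

(a) Let $\deg f\leq L$, and fix a $q$-regular graph $Y$ without loops of length at most $L$. A \emph{plug} is a copy of $Y$ from which one edge $x'y'$ has been removed. Attaching a plug to nodes $x,y$, which may coincide, means adding the edges $xx'$ and $yy'$. A tour that enters a plug must either go around a loop of $Y$, or travel from $x'$ to $y'$ inside the plug. It then has length greater than $L$. So attaching a plug does not change $w_f$.

By attaching plugs we complete $H$ to a $q$-regular graph $G$ with $X_f(G)=w_f(H)$. If the number of missing half-edges is odd, then $q$ is odd, and we first add an isolated node. Let $xy$ be an edge of $H$. Let $G_1$ be the disjoint union of $G$ and $Y$, and let $G_2$ be $G-xy$ with a plug attached to $x,y$. Then $X_f(G_1)=w_f(H)$ and $X_f(G_2)=w_f(H-xy)$.

The adjacency matrices of $G_2$ and $G_1$ differ by $\mathbf{a}\mathbf{b}^{\rm T}+\mathbf{b}\mathbf{a}^{\rm T}$, where $\mathbf{a}=\mathbf{e}_x-\mathbf{e}_{y'}$ and $\mathbf{b}=\mathbf{e}_{x'}-\mathbf{e}_y$. This matrix has one positive and one negative eigenvalue. By interlacing, the two eigenvalue counting functions differ by at most one. Integration by parts gives $|X_f(G_1)-X_f(G_2)|\leq V(f)$. Deleting $c(H)$ suitable edges leaves a forest, whose weight is zero. This proves the second claim.

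(b) Contracting $H'$ to one node gives a connected multigraph with cyclomatic number $c(H)-c(H')$. If this number were zero, the multigraph would be a tree with at least one edge. It would have a leaf other than the contracted node, which is impossible in a cluster.

An $L$-loopy cluster can be built by successively adding tours of length at most $L$, each of which meets the earlier ones and contains a new edge. Every stage is a cluster, so every step increases $c$. Hence $|H|\leq Lc(H)$.

Finally, an edge of a cluster either lies on a loop, or is a bridge with a loop on each side. In both cases it lies on a tour. \qed

\section{Counting graphs with a given loopy part}

Here we prove Lemma \ref{lem:count}. We work in the pairing model, where self-edges and double edges count as loops of length one and two.

\subsection{Closing pairs}

Reveal the pairing step by step, always choosing the partner of the first free half-edge at the lowest available node. Let $D_L$ count the pairs that close a loop of length at most $L$ at the moment they are revealed. Suppose that $j$ half-edges are free. A closing partner must lie within distance $L-1$, so the next pair is closing with conditional probability at most $q^{L+1}/(j-1)$. The average of $y^{D_L}$ is therefore at most $\prod_j(1+yq^{L+1}/(j-1))$, with $j=2,4,\ldots,qN$. After conditioning on simplicity we get
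\begin{equation}
\E\,y^{D_L}\leq\exp(Cyq^L\log N)\qquad(y\geq1).
\label{eq:closing}
\end{equation}
Deleting the closing pairs destroys all loops of length at most $L$, so $d_L\leq D_L$.

Every tour of length at most $L$ contains such a loop, and so passes through one of the $d_L$ deleted edges. At most $q^{L+2}$ edges lie within distance $L$ of a given node, whence $|\Lambda_L|\leq q^{L+2}d_L$. After the deletion $w_f$ vanishes for $\deg f\leq L$, so Lemma \ref{lem:weights}(a) gives $|X_f|\leq V(f)d_L$. This proves (a).

\subsection{Switchings}

We may assume $m\geq1$. Put $n=v(\Lambda)\leq m$ and $\Pi=\prod_{x\in\Lambda}q!/(q-d_x)!$. A \emph{placement} of $\Lambda$ maps its nodes to distinct nodes in $\{1,\ldots,N\}$, and the half-edges at each node to distinct half-edges at its image. There are at most $N^n\Pi$ placements. Any $m\leq qN/2$ given disjoint pairs are present with probability
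\[
\prod_{j=1}^m\frac1{qN-2j+1}\leq\prod_{j=1}^m\frac1{qN/2-j+1}\leq\Big(\frac{2\rme}{qN}\Big)^m.
\]
A copy of $\Lambda$ accounts for $\aut(\Lambda)$ placements. This proves the first bound in (b).

Let $\Omega_0$ and $\Omega_\Lambda$ be the sets of pairings whose loopy part is empty and isomorphic to $\Lambda$, respectively. All these pairings are simple, so it suffices to compare $|\Omega_0|$ and $|\Omega_\Lambda|$. Order and orient the edges of $\Lambda$, and let $a_i,b_i$ be the half-edges that a placement assigns to edge $i$. We compare two sets:
\begin{itemize}
\item An element of $\mathcal{A}$ is a pairing in $\Omega_0$ together with a placement. Thus $|\mathcal{A}|\leq|\Omega_0|N^n\Pi$.
\item An element of $\mathcal{B}$ is a pairing in $\Omega_\Lambda$, a placement of $\Lambda$ onto its loopy part, and any sequence of half-edges $a_1',\ldots,a_m'$. Thus $|\mathcal{B}|=|\Omega_\Lambda|\aut(\Lambda)(qN)^m$.
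\end{itemize}
Given an element of $\mathcal{A}$, let $a_i',b_i'$ be the partners of $a_i,b_i$. The forward switching replaces the pairs $a_ia_i'$ and $b_ib_i'$ by $a_ib_i$ and $a_i'b_i'$, for all $i$. Given an element of $\mathcal{B}$, let $b_i'$ be the partner of $a_i'$. The backward switching makes the opposite replacement. Each is injective on the sets described below, since it can be undone.

\emph{Forward.} Suppose that the $n$ placed nodes are at mutual distances greater than $L+2$. A ball of radius $L+2$ has at most $q^{L+3}$ nodes, so this holds for at least $|\Omega_0|N^n\Pi(1-\eta/2)^m$ elements of $\mathcal{A}$. The removed edges form $n$ stars at mutual distances greater than $L$.

Consider a tour of length at most $L$ after the switching. It must use a new edge. Between successive new edges it follows a path of old edges, which has to begin and end in the same star. A new edge joins different stars, so the tour passes through new edges at least twice, and each old path has length at most $L-2$. An old path of positive length, together with at most two edges of its star, would contain a loop of length at most $L$ in the original pairing. So the tour uses only new edges. An edge $a_i'b_i'$ meets no other new edge, and hence the tour lies in the placed copy of $\Lambda$. The result of the switching therefore belongs to $\mathcal{B}$.

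\emph{Backward.} Suppose that the edges $a_i'b_i'$ are at distances greater than $L$ from each other and from the loopy part. Choose the $a_i'$ in turn. It suffices to avoid the nodes within distance $L+1$ of at most $3m$ given nodes, and $3mq^{L+2}\leq\eta N/2$. So the condition holds for at least $|\mathcal{B}|(1-\eta/2)^m$ elements of $\mathcal{B}$.

All edges of the loopy part are removed by the switching. A loop of length at most $L$ in the new pairing must therefore use a new edge, say $a_ia_i'$. From the node of $a_i'$ it follows old edges until it reaches the next new edge. By the distance condition, this happens at the node of $b_i'$. These old edges and $a_i'b_i'$ form a loop of length at most $L$ outside the original loopy part, which is impossible. The result of the switching therefore belongs to $\mathcal{A}$.

Since $1-\eta/2\geq\rme^{-\eta}$, the two injections give
\[
\rme^{-\eta m}\,|\Omega_0|\,N^n\Pi\leq|\Omega_\Lambda|\aut(\Lambda)\,(qN)^m\leq\rme^{\eta m}\,|\Omega_0|\,N^n\Pi,
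\]
which is \eqref{eq:count}. \qed

\bigskip
\noindent\emph{Note.} The opening words of Corollary 2 are misprinted and should read ``Let $f\in C^\infty$, and let $\kappa>0$ be a value of $\gamma$ on $(0,b_c(f))$.'' The hypothesis and the proof are unaffected.

\end{document}
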